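# Kernel Value Regression Is Pessimistic Without a Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline reinforcement learning (RL) under partial coverage usually come from an explicit penalty on poorly covered actions. Kernel Value Regression (KVR) proposes to do without one, because kernel ridge regression (KRR) already shrinks toward zero away from the data. Near the data, however, KRR can overshoot, and bootstrapping can turn the overshoot into divergence. We prove that noise removes this obstruction. For Laplacian and integer-order Matérn kernels, KRR obeys a maximum principle once its output is averaged against a density that varies slowly on the scale of the bandwidth. This holds in every dimension, for every dataset and for every ridge, including zero. Moreover, the mass lost to shrinkage controls the posterior variance. With rewards mapped into $[1,2]$, three guarantees follow. In noisy systems, kernel policy evaluation with exact backups converges and never overestimates. With sampled backups, the unmodified critic selects policies at rate $\tilde O(n^{-1/2})$ under single-policy concentrability. In Hölder MDPs, greedy iteration with a smoothed critic is minimax optimal in $n$ under partial coverage. The principle fails for the sinc kernel, the default in KVR, so vanishing extrapolation alone is insufficient.

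## 1 Introduction

An offline agent must compare actions that its dataset covers well with actions that it hardly covers. The standard theoretical remedy is pessimism, imposed through an uncertainty bonus [8, 15] or an adversarially chosen critic [2, 20, 21]. A pessimistic agent can compete with any single policy that the data cover, regardless of the coverage of other policies.

Lee, Jeon, Kim and Kang [12] suggest that a kernel critic supplies this protection by itself. Their method, KVR, performs well on benchmarks, and they prove that a single KRR fit is small far from its inputs. That result does not control errors near the data, repeated Bellman backups, or the return of the learned policy. They also leave open how rewards should be transformed to suit the method.

This leaves the central question unanswered: *can the shrinkage of kernel regression do the work of an uncertainty penalty?*

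Pointwise, it cannot. KRR has negative weights, and four inputs in the plane suffice to make its Bellman iteration diverge (Section 3.2). But the error in a policy's estimated return depends on the regression errors only through their averages along that policy. We show that, for suitable kernels and noise, these averages have the right sign for every dataset.

- **A maximum principle.** Averaged against a slowly varying density, the KRR fit of a slowly varying positive function lies between zero and that function. The shrinkage also controls the variance and the squared bias of the average (Theorem 1).
- **Guarantees for the unmodified critic.** In noisy systems, exact Bellman targets increase to a limit below the true Q-function, for any inputs and any ridge (Theorem 2). With sampled transitions, the critic gives a lower confidence bound on the return. Maximizing it achieves $\tilde O(n^{-1/2})$ suboptimality under single-policy concentrability, at a fixed bandwidth (Theorem 3 and Corollary 1).
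- **An optimal rate for greedy control.** For Hölder smoothness $\beta\le2$, fitted Q-iteration with a smoothed critic attains the minimax rate $(\log n/n)^{\beta/(2\beta+d)}$ when the data cover only a neighborhood of an optimal policy. This result also covers the Gaussian kernel (Theorem 4 and Corollary 2).

To our knowledge, these are the first partial-coverage guarantees for a KRR critic that uses no bonus, adversarial critic, density estimate or constraint toward the behavior policy. Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Preliminaries

**Offline RL.** Write $x=(s,a)\in\mathbb R^d$ for a state–action pair. Rewards lie in $[1,2]$ and have mean $r(x)$. A policy $\pi$ has return $\mathcal R(\pi)$, value functions $Q^\pi,V^\pi$, and state–action law $\rho_t^\pi$ at step $t$. The initial state distribution is known.

Theorem 2 uses a discount $\gamma<1$. The statistical results use a horizon $H$, and allow rewards, transitions and policies to depend on $t$. For each $t\le H$ we then observe $n\ge2$ i.i.d. tuples $(x_i,r_i,s_i')$, where $x_i$ has an unknown density $\mu_t$. The $H$ samples are independent.

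**Kernel Ridge Regression.** For inputs $x_1,\dots,x_n$ and ridge $\lambda\ge0$, the fit to targets $y$ is
$$Wy(x)=\mathbf k(x)^\top(K+\lambda I)^{-1}y,\qquad \mathbf k(x)_i=k(x-x_i),\quad K_{ij}=k(x_i-x_j).$$
The inputs must be distinct if $\lambda=0$. For a function $f$, we write $Wf$ for the fit to $(f(x_i))_i$. Averaging against a probability density $p$ gives
$$\int p\,Wy=\sum_i w_iy_i,\qquad w=(K+\lambda I)^{-1}\big((k*p)(x_i)\big)_i .$$
The weights can have either sign. The **deficit** of $p$ is
$$B(p)=1-\sum_iw_i=\int p\,(1-W1).$$
None of our algorithms computes it.

**Sobolev kernels.** Let $\mathcal I$ be a finite set of multi-indices that is closed under decreasing a coordinate, and let $m=\max_{\mathcal I}|\alpha|$. A *Sobolev kernel* has an integrable Fourier transform of the form
$$\hat k(\xi)=\Big(\sum_{\alpha\in\mathcal I}c_\alpha\xi^{2\alpha}\Big)^{-1},\qquad c_\alpha>0,\quad c_0=1.$$
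Put $k_0=k(0)$ and
$$Jf=(\sqrt{c_\alpha}\,\partial^\alpha f)_{\alpha\in\mathcal I},\qquad 
\mathcal Lf=\sum_{\alpha\in\mathcal I}(-1)^{|\alpha|}c_\alpha\partial^{2\alpha}f,\qquad
\ell=\max_{\alpha\in\mathcal I,\ j:\,\alpha_j\ge1}\alpha_j\sqrt{c_\alpha/c_{\alpha-e_j}} .$$
The reproducing kernel Hilbert space $\mathcal H$ of $k$ has squared norm $\int|Jf|^2$. We write $\mathcal H_{\rm loc}$ for the functions that belong to it locally.

The *standard kernels* of bandwidth $h$ are the Laplacian kernel $(2h)^{-d}e^{-\|x\|_1/h}$ and the Matérn kernels $\hat k=(1+h^2|\xi|^2)^{-m}$ with integer $m>d/2$. They are Sobolev kernels, and they are Lipschitz probability densities with exponential tails. Within each family, $\ell/h$ and $k_0h^d$ are constant. For the Laplacian kernel, $\ell=h$.

Constants $c,C$ depend only on $d$, the kernel family and, where it appears, $\beta$.

## 3 A Maximum Principle for Kernel Value Regression

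### 3.1 Theoretical Analysis

A positive function $f$ with continuous derivatives $\partial^\alpha f$, $\alpha\in\mathcal I$, is **slow** if
$$[f]:=\sup_x\sum_{0\ne\alpha\in\mathcal I}\frac{\ell^{|\alpha|}\,|\partial^\alpha f(x)|}{\alpha!\,f(x)}\le\frac13 .$$
It is **admissible** if $f\in C^{2m}$ and both $f$ and $\mathcal Lf$ are bounded and slow. The basic example of a slow density is the logistic density
$$p_\sigma(z)=\prod_{j=1}^d\frac1{4\sigma\cosh^2(z_j/2\sigma)},\qquad\sigma\ge5d\ell .$$

**Theorem 1 (Maximum principle).** *Let $k$ be a Sobolev kernel and $p$ a slow probability density. The following hold for every set of inputs and every $\lambda\ge0$.*

*(a) The deficit is nonnegative. For every $g\in\mathcal H_{\rm loc}$ with $\int p|Jg|^2<\infty$,*
$$\lambda\sum_i\frac{w_i^2}{p(x_i)}\le B(p),\qquad \Big|\int p\,(g-Wg)\Big|^2\le2B(p)\int p\,|Jg|^2 .$$

*(b) Every admissible $f$ satisfies $\int p\,Wf\le\int pf$. If $k\ge0$, it also satisfies $\int p\,Wf\ge0$.*

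*(c) For a Gaussian process $F$ with covariance $k$, observed at the inputs with noise variance $\lambda$, the posterior variance of $\int pF$ is at most $2\|p\|_\infty B(p)$.*

Part (a) explains why shrinkage can replace a bonus. Targets bounded away from zero lose an amount proportional to $B$, whereas estimation errors have size $\sqrt{\varepsilon B}$ for a small $\varepsilon$. Since $\sqrt{\varepsilon B}\le B/4+\varepsilon$, the loss absorbs the errors. The next lemma shows that little is lost where data are plentiful.

**Lemma 1 (Deficit under coverage).** *In the setting of Theorem 1, let the inputs be i.i.d. with density $\mu$, and let $\lambda\ge k_0$. Then*
$$\mathbb E\,B(p)\le12\int p\,\frac{\lambda}{\lambda+n\mu}.$$

### 3.2 Didactic Example

Neither the averaging nor the restriction on the kernel can simply be dropped.

**Proposition 1.** *Let $\lambda=0$, and fix any bandwidth.*

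*(a) For the Laplacian kernel in $d=2$, there are four inputs with $W1(0)=2/\sqrt3$.*

*(b) For the product sinc kernel, in any dimension and for any probability density $p$, there is a finite set of inputs with $\int p\,W1>1$.*

Suppose that all rewards equal one and that the next state–action pair always has law $p$. The exact Bellman targets are then constants obeying $y_{j+1}=1+\gamma(\int p\,W1)\,y_j$. In case (a), with $p$ replaced by a point mass at the origin, they diverge for $\gamma>\sqrt3/2$. In case (b), they diverge for $\gamma$ close to one, however wide the noise is. The sinc kernel corresponds to the uniform frequency distribution chosen in [12].

### 3.3 Main Algorithms

**Reward transformation.** Map the range of the rewards into $[1,2]$ by an increasing affine function. With a fixed horizon, or with discounting and no termination, this preserves the ranking of policies. Nonnegativity gives shrinkage the right sign, and the margin above zero pays for sampling noise.

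**Policy selection.** For each $\pi$ in a class $\Pi$, set $Q_{H+1}=0$. For $t=H,\dots,1$, use the stage-$t$ data to fit
$$Q_t=W_ty,\qquad y_i=r_i+\mathbb E_{a\sim\pi_{t+1}(\cdot|s_i')}Q_{t+1}(s_i',a). \tag{1}$$
Return a maximizer $\hat\pi$ of $\hat{\mathcal R}(\pi)=\int\rho_1^\pi Q_1$. This is the ordinary KRR critic.

**Greedy iteration.** Set $V_{H+1}=0$ and compute
$$Q_t=p_\sigma*W_ty,\qquad y_i=r_i+V_{t+1}(s_i'),\qquad V_t(s)=\max\{0,\max_aQ_t(s,a)\}. \tag{2}$$
Return the policy $\hat\pi$ that is greedy for $(Q_t)$. The convolution resembles the target smoothing of TD3 [3], but uses logistic noise on both state and action. In a Fourier feature expansion, it multiplies the output weights at frequency $\xi$ by the fixed number $\prod_j\pi\sigma\xi_j/\sinh(\pi\sigma\xi_j)$.

## 4 Guarantees for Offline RL

### 4.1 Setup

The first setting has noise in both the dynamics and the policy.

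**Assumption 1 (Noisy system).** The state–action space is $\mathbb R^d$. Under $\pi$, the next pair has a positive density $P^\pi(x,x')$. For $|\alpha|\le3m$ and $|\kappa|\le m$, the following derivatives are continuous and satisfy
$$|\partial_x^\alpha\partial_{x'}^\kappa P^\pi|\le L^{|\alpha|+|\kappa|}P^\pi,\qquad |\partial^\kappa\rho_1^\pi|\le L^{|\kappa|}\rho_1^\pi,\qquad|\partial^\alpha r|\le L^{|\alpha|}\quad(\alpha\ne0).$$

For example, take $s'=F(s,a)+Z$ and $a'=A(s')+Z'$, with independent logistic noises and a logistic initial state. The assumption holds for some $L$ whenever $F,A,r$ have bounded continuous derivatives of orders $1,\dots,3m$.

The second setting places no restriction on policies.

**Assumption 2 (Hölder MDP).** The state–action space is $[0,1]^d$, and $\mu_t\le\bar\mu$. Fix $0<\beta\le2$ and $L\ge1$. For every measurable $V$ with values in $[0,3H]$, the backup $r_t(x)+\mathbb E[V(s')\mid x]$ extends to a function $f$ on $\mathbb R^d$ with
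$$|f(x)-f(z)|\le LH|x-z|^{\min(\beta,1)}.$$
If $\beta>1$, we also require $|\nabla f(x)-\nabla f(z)|\le LH|x-z|^{\beta-1}$.

### 4.2 Research Q&A

**Q1. Can bootstrapping inflate the values?**

**A:** Not in a noisy system with a small enough bandwidth. The threshold depends on neither the data nor the ridge.

**Theorem 2 (No overestimation).** *Under Assumption 1, take a standard kernel with $h\le c/L$, any inputs, any $\lambda\ge0$ and any $\gamma\in[0,1)$. Define exact Bellman targets by $y_0=r$ and $y_{j+1}=r+\gamma P^\pi Wy_j$. Then, everywhere,*
$$r\le y_j\le y_{j+1}\le Q^\pi,\qquad \|y_{j+1}-y_j\|_\infty\le2\gamma^{j+1}.$$
*The critics $Wy_j$ converge uniformly, and $0\le\int\rho_1^\pi\,Wy_j\le\mathcal R(\pi)$ for all $j$.*

**Q2. Does the critic remain pessimistic when transitions are sampled?**

**A:** Yes, up to a small error that does not depend on coverage.

**Theorem 3 (Lower confidence bound).** *Let $\Pi$ be a finite class of policies satisfying Assumption 1. Take a standard kernel with $h\le c/L$. For $\delta\in(0,1)$, put $\iota=\log(nH|\Pi|/\delta)$, and let $\lambda=k_0\Lambda$ with $\Lambda\ge CH^2\iota$. With probability at least $1-\delta$, the critic (1) satisfies, for all $\pi\in\Pi$,*
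$$-\frac{CH^3\iota}{\Lambda}\ \le\ \mathcal R(\pi)-\hat{\mathcal R}(\pi)\ \le\ \frac{CH^3\iota}{\Lambda}+7H\sum_{t=1}^HB_t(\rho_t^\pi),$$
*where $B_t$ is the deficit for the stage-$t$ inputs.*

**Corollary 1 (Single-policy concentrability).** *Keep this class and kernel. Suppose that some $\pi^*\in\Pi$ satisfies $\rho_t^{\pi^*}\le C^*\mu_t$ for all $t$. Let $N\ge1$ be such that each $\rho_t^{\pi^*}$ gives mass at least $1-1/n$ to a set of volume at most $N/k_0$. With $\iota=\log(n^2H|\Pi|)$ and $\Lambda=\sqrt{Hn\iota/(C^*N)}$,*
$$\mathbb E\big[\mathcal R(\pi^*)-\mathcal R(\hat\pi)\big]\le C\sqrt{\frac{H^5C^*N\iota}{n}} .$$

The number $N$ counts the bandwidth-sized cells visited by $\pi^*$, and plays the role of the number of states. At a fixed bandwidth, exponential tails give $N=O(\log^dn)$. The other policies in $\Pi$ need no coverage. The choice $\Lambda=\sqrt n$ gives the same power of $n$ without knowledge of $C^*$ or $N$.

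**Q3. What if the agent maximizes over all actions?**

**A:** Smoothing the critic suffices. Set
$$\sigma=\Big(\frac{\log n}{n}\Big)^{1/(2\beta+d)},\qquad\lambda=n\sigma^\beta .$$
Use either a standard kernel with $\ell=\sigma/(5d)$, or the Gaussian kernel $\hat k(\xi)=e^{-h^2|\xi|^2/2}$ with $h=\sigma/(5d\sqrt M)$ and $M=8\lceil6\log n\rceil$.

**Theorem 4 (Greedy control).** *Under Assumption 2, put $\varepsilon=CH^2L^2\bar\mu\,\sigma^\beta$. Let $n$ exceed a threshold depending only on $d,\beta,H,L,\bar\mu$ and the kernel family. With probability at least $1-1/n$, iteration (2) satisfies $V_t\le V_t^{\hat\pi}+H\varepsilon$ at every state and stage. For every policy $\pi$,*
$$\mathbb E\big[\mathcal R(\pi)-\mathcal R(\hat\pi)\big]\le3H\varepsilon+36H\sum_{t=1}^H\int(p_\sigma*\rho_t^\pi)\,\frac{\sigma^\beta}{\sigma^\beta+\mu_t},$$
*where $\mu_t$ is extended by zero outside the cube.*

**Q4. Could an explicit bonus give a better rate?**

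**A:** Not as a function of $n$.

**Corollary 2 (Minimax rate).** *Suppose also that $\mu_t\ge1/C^*$ within a fixed distance $\varrho>0$ of the support of $\rho_t^{\pi^*}$, for all $t$ and some optimal policy $\pi^*$. Then, uniformly over such problems,*
$$\mathbb E\big[\mathcal R(\pi^*)-\mathcal R(\hat\pi)\big]=O\big((\log n/n)^{\beta/(2\beta+d)}\big).$$
*If there is at least one action coordinate, $C^*,\bar\mu\ge1$ and $\varrho\le1/4$, every algorithm has worst-case expected suboptimality of at least this order.*

## 5 Conclusion and Limitations

Kernel shrinkage can replace an uncertainty penalty. Three ingredients suffice: rewards bounded away from zero, a kernel with a local norm, and noise that varies slowly on the scale of the bandwidth.

The results concern exact KRR with a fixed kernel. They do not cover learned representations, finitely many Fourier features or gradient training. Theorems 1 and 2 allow zero ridge, but the statistical guarantees need a positive ridge and independent data for each stage. Corollary 1 assumes exact maximization over $\Pi$, and $N$ can be exponential in $d$. We have not optimized the dependence on $H$.

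# Appendix

## A Related Work

**Offline reinforcement learning.** Explicit pessimism is developed in [2, 8, 10, 15, 20, 21]. We borrow the comparison argument of [8], and the observation of [20, 21] that pessimism is needed only for a policy's return. Recent work removes pessimism for objectives regularized by KL divergence to a reference policy [6, 22]. Our objective is the unregularized return. Minimax rates for fitted Q-iteration under a smoothed coverage condition are studied in [7]. Sun et al. [17] interpret positive reward shifts as conservative initialization. Lee and Oh [11] show in tabular online RL that an inverse-count bonus can absorb square-root errors up to an additive slack. We use the same inequality with the deficit in place of the inverse count.

**Stability of fitted iteration.** Averagers, which have nonnegative weights of total mass at most one, make value iteration contract [4, 14]. KRR is generally not an averager. In particular, Laplacian interpolation has Lebesgue constant above one when $d\ge2$ [13], and Proposition 1(a) illustrates this known fact. Gaussian process value iteration can diverge and can be stabilized by a sufficiently large ridge [5]. Reweighting the data toward the target policy is another remedy [19]. Theorem 2 needs neither.

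**Kernel quadrature.** Our $w_i$ are Bayesian quadrature weights, whose signs and sizes are studied in [9]. The closest antecedent of Theorem 1 is Proposition 8 of [16]: for the kernel of $H^1(\mu)$ and integration against that same $\mu$, the squared worst-case error equals $1-\sum_iw_i$. Offline RL requires one kernel to serve the distributions of all candidate policies, which Theorem 1 provides. Its proof adapts Agmon's weighted energy method [1].

## B Proofs and Analysis

### B.1 Detailed Preliminaries

The definition of $\ell$ gives
$$\alpha!\sqrt{c_\alpha}\le\ell^{|\kappa|}(\alpha-\kappa)!\sqrt{c_{\alpha-\kappa}}\qquad(\kappa\le\alpha\in\mathcal I). \tag{3}$$
Taking $\kappa=\alpha$ shows that a slow function satisfies $|Jf|\le\frac43f$.

Since $\hat k$ is integrable, $\mathcal I$ contains every unit vector. A slow density therefore satisfies $p(z)\ge p(x)e^{-\|x-z\|_\infty/(3\ell)}$. Integrating over $\|x-z\|_\infty\le\ell$ gives $\|p\|_\infty\le\ell^{-d}$. By the triangle inequality, sums of slow functions and mixtures of slow densities are slow.

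**Lemma 2.** *Let $p,q,\varphi$ be positive functions with $[p]<1$ and $[q],[\varphi]<\infty$, and let $g\in\mathcal H_{\rm loc}$. Then*
$$|J(\varphi g)-\varphi Jg|\le[\varphi]\,\varphi\,|Jg|\quad\text{almost everywhere}, \tag{4}$$
$$1+[pq]\le(1+[p])(1+[q]),\qquad[q/p]\le\frac{[p]+[q]}{1-[p]},\qquad1+[p^{-1/2}]\le(1-[p])^{-1/2}. \tag{5}$$

*Proof.* By the Leibniz rule, component $\alpha$ of $J(\varphi g)-\varphi Jg$ is
$$\sum_{0\ne\kappa\le\alpha}\frac{\partial^\kappa\varphi}{\kappa!}\,\frac{\alpha!\sqrt{c_\alpha}}{(\alpha-\kappa)!\sqrt{c_{\alpha-\kappa}}}\,(Jg)_{\alpha-\kappa}.$$
By (3), the vector of terms with a given $\kappa$ has norm at most $\ell^{|\kappa|}|\partial^\kappa\varphi||Jg|/\kappa!$. Summing over $\kappa$ proves (4).

For (5), fix $x$ and associate with $f$ the polynomial
$$T_f(z)=\sum_{\alpha\in\mathcal I}\frac{\ell^{|\alpha|}\partial^\alpha f(x)}{\alpha!f(x)}z^\alpha.$$
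Multiply polynomials by discarding monomials outside $\mathcal I$. The $\ell^1$ norm of the coefficients is submultiplicative, $T_{pq}=T_pT_q$, and $[f]=\sup_x\|T_f-1\|$. This gives the first inequality. The second follows from $T_{q/p}-1=(T_q-T_p)T_p^{-1}$ and the Neumann series. The third follows from the binomial series for $T_p^{-1/2}$. ∎

We repeatedly use the following consequence of (4):
$$Jg\cdot J(\varphi g)\ge(1-[\varphi])\,\varphi\,|Jg|^2. \tag{6}$$
For slow $p,q$, inequality (5) gives $[1/p]\le\frac12$ and $[q/p]\le1$.

If $\sigma\ge5d\ell$, then $[\cosh(z_j/2\sigma)]\le e^{\ell/2\sigma}-1\le0.11/d$. By (5),
$$1+[p_\sigma]\le(1-0.11/d)^{-2d}\le0.89^{-2}<\tfrac43.$$
Thus $p_\sigma$ is slow.

**Lemma 3 (Weighted energy).** *Let $p$ be a slow density. Let $\nu$ be the sum of a multiple of $p\,dx$ and finitely many signed atoms, and put $u=k*\nu$. Then*
$$\mathcal E:=\int\frac{|Ju|^2}{p}\le2\int\frac up\,d\nu<\infty. \tag{7}$$
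*For every $g\in\mathcal H_{\rm loc}$ with $\int p|Jg|^2<\infty$,*
$$\int g\,d\nu=\int Ju\cdot Jg. \tag{8}$$

*Proof.* We have $u\in\mathcal H$, and (8) holds for $g\in\mathcal H$ by the reproducing property.

For $\eta>0$, the function $p+\eta$ is slow, and $u/(p+\eta)\in\mathcal H$ by (4). Put $\mathcal E_\eta=\int|Ju|^2/(p+\eta)$. Cauchy–Schwarz gives $\int p|u|/(p+\eta)\le\mathcal E_\eta^{1/2}$. Hence (6) yields
$$\tfrac12\mathcal E_\eta\le\int\frac{u}{p+\eta}\,d\nu\le A_1\mathcal E_\eta^{1/2}+A_2,$$
with $A_1,A_2$ independent of $\eta$. Monotone convergence shows that $\mathcal E<\infty$.

Let $\chi$ be a smooth compactly supported function equal to one near zero, and put $\chi_R=\chi(\cdot/R)$ for $R\ge1$. For $g$ as in the statement, apply (8) to $\chi_Rg\in\mathcal H$. We have $J(\chi_Rg)\to Jg$ pointwise, and $|J(\chi_Rg)|$ is bounded by a fixed multiple of $|Jg|$. Both $|Ju||Jg|$ and $p|g|$ are integrable by Cauchy–Schwarz. Dominated convergence proves (8).

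Finally, $g=u/p$ is allowed in (8), by (4). Applying (6) gives (7). ∎

### B.2 Proof of Theorem 1

Take $\nu=p\,dx-\sum_iw_i\delta_{x_i}$ in Lemma 3. Then $\int g\,d\nu=\int p(g-Wg)$. The linear system defining $w$ says exactly that
$$u(x_i)=\lambda w_i .$$

**(a)** Taking $g=1$ in (8) gives $B:=B(p)=\int u$. Consequently,
$$\int\frac up\,d\nu=B-\lambda\sum_i\frac{w_i^2}{p(x_i)},$$
and (7) becomes
$$\frac12\mathcal E+\lambda\sum_i\frac{w_i^2}{p(x_i)}\le B. \tag{9}$$
This proves nonnegativity and the first inequality. The second follows from (8), Cauchy–Schwarz and $\mathcal E\le2B$.

**(b)** Put $q=\mathcal Lf$. The functions $Jf$ and $q$ are bounded, and $\int|Ju|\le\mathcal E^{1/2}$. Integrating by parts with $\chi_Ru$ and letting $R\to\infty$ gives
$$\int p(f-Wf)=\int Ju\cdot Jf=\int uq .$$
The function $g=uq/p$ is allowed in (8), since $|Jg|\le2\|q\|_\infty|Ju|/p$. Therefore
$$\int uq=\int Ju\cdot J\Big(\frac qp\,u\Big)+\lambda\sum_iw_i^2\,\frac{q(x_i)}{p(x_i)} .$$
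Both terms are nonnegative, the first by (6) and $[q/p]\le1$. This proves the upper bound.

Now suppose $k\ge0$. Since $\hat k(0)=1$, the function $v=k*p$ is a mixture of translates of $p$, and is slow. Put $\psi=\sum_iw_ik(\cdot-x_i)$ and $\varphi=f/(v+\eta)$, with $\eta>0$. Then $\varphi$ is bounded, $[\varphi]\le1$, and $\psi(x_i)=v(x_i)-\lambda w_i$. By (6),
$$0\le\langle\psi,\varphi\psi\rangle_{\mathcal H}=\sum_iw_i\varphi(x_i)\big(v(x_i)-\lambda w_i\big)\le\sum_iw_i\varphi(x_i)v(x_i).$$
As $\eta\to0$, the right side tends to $\sum_iw_if(x_i)=\int p\,Wf$.

**(c)** The posterior variance is
$$\int p\,(k*p)-\sum_iw_i(k*p)(x_i)=\int pu=\|u\|_{\mathcal H}^2+\lambda|w|^2.$$
By (9), this is at most $2\|p\|_\infty B$. ∎

### B.3 Proof of Lemma 1

Keep the notation of B.2. Put $\theta=\lambda/(\lambda+n\mu)$, so that $n\mu\theta/\lambda=1-\theta$. Let $Z\in\mathcal H$ be the sum
$$\lambda^{-1}\sum_i\theta(x_i)\sqrt{p(x_i)}\,k(\cdot-x_i)$$
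minus its expectation. By (4), (5) and (9), $\|u/\sqrt p\|_{\mathcal H}^2\le\frac32\mathcal E\le3B$. The reproducing property gives
$$B=\int u=\int u\theta+\sum_i\theta(x_i)w_i-\langle u/\sqrt p,Z\rangle_{\mathcal H}.$$
Apply Cauchy–Schwarz and (9) to each term. After dividing by $\sqrt B$ and squaring, we obtain the following bound, which is trivial if $B=0$:
$$B\le3\Big(2\int p\theta^2+\lambda^{-1}\sum_i\theta(x_i)^2p(x_i)+3\|Z\|_{\mathcal H}^2\Big).$$
The middle term in parentheses has expectation $\int p\theta(1-\theta)$. By independence, $\mathbb E\|Z\|_{\mathcal H}^2\le(k_0/\lambda)\int p\theta(1-\theta)$. Since $k_0\le\lambda$,
$$\mathbb EB\le3\int p\theta\,\big(2\theta+4(1-\theta)\big)\le12\int p\theta.\qquad∎$$

### B.4 Proof of Proposition 1

**(a)** Use the inputs $(\pm b,0)$ and $(0,\pm b)$, where $e^{-b/h}=1/\sqrt3$. All pairwise $\ell^1$ distances equal $2b$. By symmetry,
$$W1(0)=\frac{4e^{-b/h}}{1+3e^{-2b/h}}=\frac2{\sqrt3}.$$

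**(b)** First let $d=1$, and rescale so that $k(x)=\sin(\pi x)/(\pi x)$. We use two classical facts about the cardinal series. The integer translates of $k$ form an orthonormal basis of its reproducing kernel Hilbert space. The sums $\sum_{|i|\le R}k(x-i)$ are uniformly bounded and tend to one.

For $v=k*p$, it follows that $\sum_{|i|\le R}v(i)\to1$. After an integer translation, we may assume $v(0)>0$.

Fix an even integer $j>0$ and put $z=-j-\frac12$. Let $A_R$ consist of the integers $|i|\le R$ other than $0$ and $j$. For the inputs $A_R\cup\{z\}$,
$$W1=\sum_{i\in A_R}k(\cdot-i)+\tau_Rg_R,$$
where
$$g_R=k(\cdot-z)-\sum_{i\in A_R}k(z-i)k(\cdot-i),\qquad\tau_R=\frac{1-\sum_{i\in A_R}k(z-i)}{g_R(z)}.$$
Put $b_0=k(z)$ and $b_j=k(z-j)$. As $R\to\infty$, we have $g_R\to b_0k+b_jk(\cdot-j)$ uniformly, and $\tau_R\to\tau=(b_0+b_j)/(b_0^2+b_j^2)$. Hence
$$\int p\,W1\longrightarrow1+(\tau b_0-1)v(0)+(\tau b_j-1)v(j).$$
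As $j\to\infty$, we have $b_j/b_0\to\frac12$, so $\tau b_0\to\frac65$ and $\tau b_j\to\frac35$. Also $v(j)\to0$. The displayed limit thus tends to $1+v(0)/5>1$, and suitable finite $j,R$ give the claim.

For $d>1$, apply this construction to the first marginal of $p$. Take the product of the resulting inputs with long integer intervals in the other coordinates. The interpolant factorizes, and the additional factors tend boundedly to one. ∎

### B.5 Proof of Theorem 2

Let $\mathcal C$ be the convex cone of bounded nonnegative $C^{3m}$ functions satisfying
$$|\partial^\alpha f|\le(8L)^{|\alpha|}f\qquad(|\alpha|\le3m).$$

**Lemma 4.** *Under Assumption 1, take a standard kernel with $h\le c/L$. Then every $\rho_t^\pi$ is slow and every nonzero $f\in\mathcal C$ is admissible. For any inputs, any ridge and any $f\in\mathcal C$,*
$$P^\pi Wf\in\mathcal C,\qquad P^\pi Wf\le P^\pi f.$$

*Proof.* Recall that $\ell\le Ch$ and $c_\alpha\le Ch^{2|\alpha|}$. Choose $c$ small enough for two properties to hold. First, $\sum_{\alpha\ne0}c_\alpha(8L)^{2|\alpha|}\le\frac12$. Second, a positive function $g$ is slow whenever
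$$|\partial^\kappa g|\le3(8L)^{|\kappa|}g\qquad(\kappa\in\mathcal I). \tag{10}$$
Then $\rho_1^\pi$ and all the densities $P^\pi(x,\cdot)$ are slow. So are their mixtures $\rho_t^\pi$.

A nonzero $f\in\mathcal C$ is positive, by Grönwall's inequality. For $\kappa\in\mathcal I$, including $\kappa=0$,
$$|\partial^\kappa(\mathcal Lf-f)|\le\tfrac12(8L)^{|\kappa|}f.$$
Thus $f/2\le\mathcal Lf\le3f/2$, and both $f$ and $\mathcal Lf$ satisfy (10). Hence $f$ is admissible. Theorem 1(b), with $p=P^\pi(x,\cdot)$, gives $0\le P^\pi Wf\le P^\pi f$.

It remains to bound the derivatives of $P^\pi Wf$. Fix $x$ and $1\le|\alpha|\le3m$, and consider
$$g_\pm(x')=(8L)^{|\alpha|}P^\pi(x,x')\pm\partial_x^\alpha P^\pi(x,x').$$
These functions lie between $\frac78$ and $\frac98$ times $(8L)^{|\alpha|}P^\pi(x,\cdot)$. They also satisfy $|\partial^\kappa g_\pm|\le\frac97L^{|\kappa|}g_\pm$. They are therefore positive multiples of slow densities, and Theorem 1(b) gives $\int g_\pm Wf\ge0$. Equivalently,
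$$|\partial^\alpha P^\pi Wf(x)|\le(8L)^{|\alpha|}P^\pi Wf(x).$$
Differentiation under the integral is valid because $Wf$ is bounded and $P^\pi(z,\cdot)\le e^{L\|z-x\|_1}P^\pi(x,\cdot)$. ∎

To prove the theorem, put $G=P^\pi W$. Since $r\in\mathcal C$, induction using Lemma 4 gives $G^ir\in\mathcal C$ and
$$0\le G^ir\le(P^\pi)^ir\le2.$$
The claims about the targets now follow from
$$y_j=\sum_{i\le j}\gamma^iG^ir,\qquad Q^\pi=\sum_{i\ge0}\gamma^i(P^\pi)^ir.$$
For fixed inputs, $W$ is bounded in the supremum norm, so $Wy_j$ converges uniformly. Finally, $y_j\in\mathcal C$, and Theorem 1(b) gives $0\le\int\rho_1^\pi Wy_j\le\int\rho_1^\pi y_j\le\mathcal R(\pi)$. ∎

### B.6 Proofs of Theorem 3 and Corollary 1

We first need pointwise bounds that keep the sampled targets bounded.

**Lemma 5.** *Take a standard kernel, any $n\ge2$ inputs, and $\lambda=k_0\Lambda$ with $\Lambda\ge1$.*

*(a) Every bounded slow $f$ satisfies $\|Wf\|_\infty\le C\|f\|_\infty$.*

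*(b) If the $\zeta_i$ are independent, centered and bounded in absolute value by $A$, then $\|W\zeta\|_\infty\le CA\sqrt{\log(n/\delta)/\Lambda}$ with probability at least $1-\delta$.*

*Proof.* Put $\omega(x)=(K+\lambda I)^{-1}\mathbf k(x)$. Positive semidefiniteness gives
$$\lambda|\omega(x)|^2\le\mathbf k(x)^\top\omega(x)\le k_0. \tag{11}$$

(a) Apply Lemma 3 with $\nu=\delta_x-\sum_i\omega_i(x)\delta_{x_i}$ and $p=p_{5d\ell}(\cdot-x)$. Here $u(x_i)=\lambda\omega_i(x)$ and $u(x)\le k_0$. Thus
$$\mathcal E\le2k_0/p(x)=2k_0(20d\ell)^d\le C.$$
By (8), $|f(x)-Wf(x)|\le\mathcal E^{1/2}\|Jf\|_\infty\le C\|f\|_\infty$.

(b) Cover the points within distance $Ch\log n$ of an input by a grid of mesh $ch/n$. This takes at most $n^C$ points. Because $k$ is Lipschitz and decays exponentially, every $\mathbf k(x)$ is within $k_0/n$, in maximum norm, of either zero or $\mathbf k(z)$ for a grid point $z$. Replacing $\mathbf k(x)$ by that vector changes $W\zeta(x)$ by at most $A/\Lambda$. On the grid, $|\omega(z)|\le\Lambda^{-1/2}$ by (11). Hoeffding's inequality and a union bound finish the proof. ∎

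**Proof of Theorem 3.** Fix $\pi$ and condition on all inputs. Put
$$f_t=r_t+P_t^\pi Q_{t+1},\qquad\zeta_i=y_i-f_t(x_i),\qquad e_t=W_t\zeta,$$
so that $Q_t=W_tf_t+e_t$. Given the later stages, the $\zeta_i$ are independent and centered. We allot failure probability $\delta/(2H|\Pi|)$ to each of two events per stage.

*Step 1: the backups stay in the cone.* We prove by backward induction that
$$f_t-\tfrac14\in\mathcal C,\qquad f_t\le3(H-t+1),\qquad\|e_t\|_\infty\le\tfrac12. \tag{12}$$
For $t=H$, we have $f_H=r_H$, and the first two claims hold. For $t<H$, write
$$f_t=(r_t+P_t^\pi e_{t+1})+P_t^\pi W_{t+1}f_{t+1}.$$
The first summand lies in $[\frac12,\frac52]$. Its derivatives of order $|\alpha|\ge1$ are bounded by $\frac32L^{|\alpha|}\le\frac14(8L)^{|\alpha|}$. It therefore belongs to $\mathcal C$ after subtraction of $\frac14$. By Lemma 4, the second summand belongs to $\mathcal C$ and is at most $3(H-t)$. This proves the first two claims.

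Lemma 5(a) and the induction hypothesis give $\|Q_{t+1}\|_\infty\le CH$, so $|\zeta_i|\le CH$. On the event of Lemma 5(b),
$$\|e_t\|_\infty\le CH\sqrt{\iota/\Lambda}\le\tfrac12.$$
This completes the induction.

*Step 2: shrinkage absorbs the noise.* Put $p=\rho_t^\pi$ and $B=B_t(p)$. By (12), both $f_t-\frac14$ and $6H-f_t$ belong to $\mathcal C$. Applying Theorem 1(b) to each gives
$$\tfrac14B\le\int p\,(f_t-W_tf_t)\le6HB. \tag{13}$$
Since $\|p\|_\infty\le\ell^{-d}\le Ck_0$, Theorem 1(a) gives $|w|^2\le CB/\Lambda$. The second event is Hoeffding's bound
$$\Big|\int p\,e_t\Big|=\Big|\sum_iw_i\zeta_i\Big|\le CH\sqrt{\iota B/\Lambda}\le\tfrac14B+\frac{CH^2\iota}{\Lambda}. \tag{14}$$

*Step 3: summation.* Since $\int\rho_t^\pi f_t=\int\rho_t^\pi r_t+\int\rho_{t+1}^\pi Q_{t+1}$, we have
$$\mathcal R(\pi)-\hat{\mathcal R}(\pi)=\sum_t\int\rho_t^\pi\,(f_t-W_tf_t-e_t).$$
Insert (13) and (14), and take a union bound over stages and policies. ∎

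**Proof of Corollary 1.** The claimed bound is a constant multiple of $H^3\iota/\Lambda$. If $\Lambda$ is below the threshold in Theorem 3, the claim is trivial, because returns differ by at most $H$.

Otherwise, apply Theorem 3 with $\delta=1/n$ and use $\hat{\mathcal R}(\hat\pi)\ge\hat{\mathcal R}(\pi^*)$. The expected suboptimality is at most
$$\frac{CH^3\iota}{\Lambda}+7H\sum_t\mathbb EB_t(\rho_t^{\pi^*})+\frac Hn .$$
Concentrability gives $\rho_t^{\pi^*}\lambda/(\lambda+n\mu_t)\le C^*\lambda/n$. Split the integral in Lemma 1 over the set of volume at most $N/k_0$ and its complement. This yields
$$\mathbb EB_t(\rho_t^{\pi^*})\le12(C^*N\Lambda+1)/n.$$
Substituting $\Lambda$ proves the claim. ∎

### B.7 Proof of Theorem 4

The tuning satisfies $\lambda\sigma^d=\sigma^{-\beta}\log n$. We take $n$ large enough that $n\ge H$, $1/n\le\sigma\le1$ and $\varepsilon\le1$.

Steps 1–3 apply to any Sobolev kernel with $\ell\le\sigma/(5d)$ and $k_0\le\lambda$, with constants depending only on $d$ and $\beta$. The prescribed standard kernels meet these conditions for large $n$. Step 4 treats the Gaussian kernel.

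Fix a stage, condition on the later stages, and suppose that $0\le V_{t+1}\le3(H-t)$. Let $f$ be the extended backup of $V_{t+1}$, and write $y_i=f(x_i)+\zeta_i$. Put $p_x=p_\sigma(\cdot-x)$. Let $w(x)$ and $B(x)$ be its weights and deficit, so that $Q_t(x)=\sum_iw_i(x)y_i$.

*Step 1: concentration.* Take a grid of mesh $n^{-3}$ in the cube. At a grid point $z$, the sum $\sum_ip_z(x_i)$ has mean at most $n\bar\mu$ and summands in $[0,\sigma^{-d}]$. By Chernoff's bound, it exceeds $2n\bar\mu$ with probability at most $e^{-n\bar\mu\sigma^d/3}$. Also $|\zeta_i|\le3H$, so Hoeffding's inequality applies conditionally on the inputs. With probability at least $1-n^{-2}$, every grid point therefore satisfies
$$\sum_ip_z(x_i)\le2n\bar\mu,\qquad\Big|\sum_iw_i(z)\zeta_i\Big|\le CH\sqrt{\log n}\,|w(z)| .$$

Let $z$ be the grid point nearest to $x$. Since $|\partial_jp_\sigma|\le p_\sigma/\sigma$ and $k_0\le\lambda$, we have $p_x\le2p_z$ and
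$$\|w(x)-w(z)\|_1\le\frac{nk_0}{\lambda\sigma}\|x-z\|_1\le\frac dn.$$
Theorem 1(a) gives
$$|w(x)|^2\le\frac{B(x)}{\lambda\sigma^d},\qquad\|w(x)\|_1^2\le\frac{B(x)}\lambda\sum_ip_x(x_i).$$
Consequently, throughout the cube,
$$\|w(x)\|_1\le C\sqrt{\bar\mu\,\sigma^{-\beta}B(x)},\qquad\Big|\sum_iw_i(x)\zeta_i\Big|\le CH\Big(\sqrt{\sigma^\beta B(x)}+\sigma^\beta\Big). \tag{15}$$

*Step 2: bias.* Assumption 2 and the symmetry of $p_\sigma$ give $\|f-p_\sigma*f\|_\infty\le CLH\sigma^\beta$. Fix $x$ and put $g=p_\sigma*f-f(x)$. Then $|\int p_xg|\le CLH\sigma^\beta$.

Moreover, $Jg=(Jp_\sigma)*(f-f(x))$ and $|Jp_\sigma|\le\frac43p_\sigma$. If $Z,Z'$ are independent with density $p_\sigma$, Jensen's inequality gives
$$\int p_x|Jg|^2\le\tfrac{16}9\,\mathbb E|f(x+Z+Z')-f(x)|^2\le CL^2H^2\sigma^{2\min(\beta,1)}\le CL^2H^2\sigma^\beta .$$
Now decompose
$$Q_t(x)-(1-B(x))f(x)=\sum_iw_i(x)\big(g(x_i)+(f-p_\sigma*f)(x_i)+\zeta_i\big).$$
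Theorem 1(a) controls the contribution of $g$, and (15) controls the other two contributions. We obtain
$$|Q_t(x)-(1-B(x))f(x)|\le CLH\Big(\sigma^\beta+\sqrt{\bar\mu\,\sigma^\beta B(x)}\Big)\le\tfrac12B(x)+\varepsilon. \tag{16}$$

*Step 3: comparison of policies.* On the cube, $1\le f\le2+3(H-t)$ and $B\ge0$. Thus (16) implies
$$f-3HB-\varepsilon\le Q_t\le f+\varepsilon. \tag{17}$$
In particular, $0\le V_t\le3(H-t+1)$. By backward induction, (17) holds at all stages with probability at least $1-1/n$.

The upper bound in (17), together with $V_t^{\hat\pi}\ge0$, gives inductively
$$V_t\le V_t^{\hat\pi}+(H-t+1)\varepsilon.$$
For any $\pi$, the lower bound and $V_t(s)\ge Q_t(s,a)$ give
$$V_t^\pi(s)-V_t(s)\le\mathbb E_\pi\big[V_{t+1}^\pi(s')-V_{t+1}(s')+3HB_t(s,a)+\varepsilon\mid s\big].$$
Summing over stages and combining the two bounds yields
$$\mathcal R(\pi)-\mathcal R(\hat\pi)\le2H\varepsilon+3H\sum_t\int B_t(x)\,d\rho_t^\pi(x).$$
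The exceptional event contributes at most $H/n\le H\varepsilon$ in expectation. Apply Lemma 1 to each $p_x$, and use $\lambda/(\lambda+n\mu_t)=\sigma^\beta/(\sigma^\beta+\mu_t)$. This gives the stated bound.

*Step 4: the Gaussian kernel.* Denote the prescribed Gaussian kernel by $k'$. Put $T_M(t)=\sum_{j\le M}t^j/j!$, and define $k$ by
$$\hat k(\xi)=1/T_M(h^2|\xi|^2/2).$$
This is a Sobolev kernel with $c_\alpha=(h^2/2)^{|\alpha|}/\alpha!$ for $|\alpha|\le M$. It has $\ell=h\sqrt{M/2}\le\sigma/(5d)$.

For $t\le M/4$,
$$0\le\frac1{T_M(t)}-e^{-t}\le e^{-t}\sum_{j>M}\frac{t^j}{j!}\le2^{-M}e^t\le2^{-M/2}.$$
For $t\ge M/4$, keeping only the term $j=M/8$ of $T_M$ gives $1/T_M(t)\le(M/(8t))^{M/8}$. Fourier inversion in polar coordinates therefore gives, for large $n$,
$$\eta:=\|k-k'\|_\infty\le Ch^{-d}M^{d/2}2^{-M/8}\le\lambda n^{-3},\qquad k_0\le Ch^{-d}+\eta\le\lambda .$$

Let $K'$ and $w'$ be the matrix and weights for $k'$. Then
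$$w'-w=(K'+\lambda I)^{-1}\Big[\big(((k'-k)*p_x)(x_i)\big)_i+(K-K')w\Big].$$
Since $|w|\le\sqrt n\,k_0/\lambda\le\sqrt n$, it follows that $\|w'-w\|_1\le2n^2\eta/\lambda\le2/n$.

At each stage, apply Steps 1 and 2 with the kernel $k$ to the targets produced by the Gaussian algorithm. Replacing $w$ by $w'$ changes the prediction by at most $6H/n$, which is absorbed into $\varepsilon$. Thus (16) holds for the Gaussian critic, with the deficit of $k$. Step 3 is unchanged. ∎

### B.8 Proof of Corollary 2

**Upper bound.** Let $Z$ have density $p_\sigma$. Each integral in Theorem 4 is at most
$$C^*\sigma^\beta+\Pr(|Z|\ge\varrho)\le C^*\sigma^\beta+C\sigma^2/\varrho^2.$$
Since $\beta\le2$, the bound is $O(\sigma^\beta)$.

**Lower bound.** We use the standard bump construction with Fano's inequality [18]. Let every $\mu_t$ be uniform. Let all transitions lead to the center of the state space, and let all rewards after the first stage equal one. The initial state is uniform on $[\frac14,\frac34]^{d_s}$, where $d_s<d$ is the state dimension.

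Partition $[\frac14,\frac34]^d$ into cubes of side $b=1/(2\lceil1/\sigma\rceil)$. For each state cell $j$, independently choose a uniformly random action cell $\Theta_j$. Let $z_j$ be the center of their product. Fix a smooth function $0\le\psi\le1$ that is supported in $(-\frac12,\frac12)^d$ and equals one on $[-\frac14,\frac14]^d$. First-stage rewards take values in $\{1,2\}$ and have mean
$$\frac32+\Delta\sum_j\psi\Big(\frac{x-z_j}b\Big),\qquad\Delta=c_1b^\beta .$$
For small $c_1$, Assumption 2 holds. There is an optimal policy that stays in $[\frac14,\frac34]^d$, so the coverage condition holds as well.

Condition on all labels except $\Theta_j$. The Kullback–Leibler divergence between the data laws for any two values of $\Theta_j$ is at most
$$Cnb^d\Delta^2\le Cc_1^2\log n.$$
There are at least $1/\sigma$ possible values. For small $c_1$ and large $n$, Fano's inequality shows that every estimator of $\Theta_j$ errs with probability at least $\frac12$.

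Fix a state in the concentric cube of half the side length inside cell $j$. The action chosen there by any algorithm defines an estimator of $\Theta_j$, and an error costs $\Delta$. Such states have total initial probability $2^{-d_s}$. The average suboptimality over these problems is therefore at least $2^{-d_s-1}\Delta\ge c\,\sigma^\beta$. ∎
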